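# No Design Can Rescue Least Squares: Lebesgue Constants versus Minimal Projections

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far the choice of design can reduce the uniform error of misspecified least squares. Least squares amplifies the misspecification error by its Lebesgue constant, which depends on the features and on the sampling distribution. A G-optimal design keeps this constant below $\sqrt d$, and no design takes it below the projection constant of the feature space. Our main result is that the best design can miss the second benchmark by almost the whole factor $\sqrt d$. For every $\epsilon>0$ we construct sparse binary features whose projection constant is independent of $d$, while least squares has Lebesgue constant at least $d^{1/2-\epsilon}$ under *every* sampling distribution and *every* weighting of the loss. Quadratic penalties do not help, and weighted ridge regression with $r$ arbitrary auxiliary features still suffers amplification $\Omega((d/(r+1))^{1/2-\epsilon})$. We also show that $\epsilon$ cannot be removed: if the projection constant is $\lambda$, some design has Lebesgue constant at most $18\lambda d^{1/2-1/(20\lambda)}$. The hard features span a tile coding with a bounded number of tilings, on which a simple linear estimator has constant amplification.

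## 1 Introduction

Algorithms for bandits and reinforcement learning often need value estimates that are accurate at every input. They usually obtain them by least squares, with a linear model that is only approximately correct. The fit may then have a much larger uniform error than the best approximation in the model. With $d$ features and a G-optimal design, the ratio of the two errors is $\mathcal O(\sqrt d)$ [Lattimore et al., 2020]. For some features, no method that uses polynomially many samples does much better [Du et al., 2020].

Maran and Szepesvári [2026] refined this worst-case picture. They showed that the amplification of least squares is its *Lebesgue constant*, which can be as small as $1$ and is very sensitive to the sampling distribution. This raises a basic question. When least squares amplifies the error, is the design to blame, or the method?

> If some linear estimator fits the model with small amplification, is there a design under which least squares does so too?

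For Fourier features and for polynomials on a sphere the answer is yes: least squares under the uniform distribution is an optimal linear projection. For splines it is optimal up to a constant. As far as we know, no unbounded gap between the best design and the best linear projection has been exhibited. The difficulty is that the Lebesgue constant is not convex in the design, and that a design may use weights of arbitrarily different magnitudes.

We show that the answer is no, and that the largest possible gap is $d^{1/2-o(1)}$ (Theorem 1). We complement this with a design that turns any bounded projection into a polynomial improvement over $\sqrt d$ (Theorem 2). We then extend the lower bound to regularized estimators, including the method of auxiliary features proposed by Maran and Szepesvári (Theorem 5).

## 2 Problem Formulation

Let $\mathcal X$ be a finite set, and let $\boldsymbol\varphi:\mathcal X\to\mathbb R^d$ have linearly independent coordinates with span $\mathcal F$. The misspecification error of a target $f:\mathcal X\to\mathbb R$ is $\mathcal E_\infty(f)=\min_{g\in\mathcal F}\|f-g\|_\infty$.

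A *design* is a probability distribution $\mu$ on $\mathcal X$ for which $V_\mu=\sum_x\mu(x)\boldsymbol\varphi(x)\boldsymbol\varphi(x)^\top$ is invertible. Its least-squares projection is

$$\Pi_\mu f=\boldsymbol\varphi(\cdot)^\top V_\mu^{-1}\sum_x\mu(x)\boldsymbol\varphi(x)f(x).$$

This is the large-sample limit of ordinary least squares with inputs drawn from $\mu$. It is also the mean of weighted least squares on any fixed sample, with $\mu$ the weighted empirical measure. Interpolation at $d$ points is a special case.

For a linear operator $P$ on $\mathbb R^{\mathcal X}$, let $\Lambda(P)=\max_{\|f\|_\infty\le1}\|Pf\|_\infty$, and write $\Lambda_\mu=\Lambda(\Pi_\mu)$. If $P$ fixes $\mathcal F$ pointwise, the worst-case value of $\|f-Pf\|_\infty/\mathcal E_\infty(f)$ lies within $1$ of $\Lambda(P)$. We compare two optimal values.

**Definition 1.** *The optimal Lebesgue constant and the projection constant of $\mathcal F$ are*

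$$\Lambda^\star(\mathcal F)=\inf_\mu\Lambda_\mu,\qquad \lambda(\mathcal F)=\min\{\Lambda(Q):Q\text{ is a linear projection onto }\mathcal F\}.$$

The theorem of Kiefer and Wolfowitz [1960] provides a design $\nu$ with

$$\|g\|_\infty\le\sqrt d\,\|g\|_{L^2(\nu)}\qquad\text{for all }g\in\mathcal F.\tag{1}$$

Hence $1\le\lambda(\mathcal F)\le\Lambda^\star(\mathcal F)\le\sqrt d$.

## 3 Characterizing optimally designed least squares

Put $N=d-1$. Let $M$ be an $N\times N$ matrix of zeros and ones, with zero diagonal and exactly $m$ ones in each row and column. On $\mathcal X=[N]\times\{0,1\}$ consider the model

$$f_{\theta,b}(v,i)=b+i\,\theta_v+(M\theta)_v,\qquad\theta\in\mathbb R^N,\ b\in\mathbb R.\tag{2}$$

Its features are an intercept and $N$ indicator functions. Each indicator is supported on $2m+1$ points, and at most $m+1$ indicators are active at any point.

The parameters can be read off directly. For any $f$, define

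$$\theta(f)_v=f(v,1)-f(v,0),\qquad b(f)=\frac1N\sum_v\big(f(v,0)-(M\theta(f))_v\big),\qquad Qf=f_{\theta(f),b(f)}.\tag{3}$$

These formulas recover $(\theta,b)$ from $f_{\theta,b}$. So $\mathcal F$ has dimension $d$, and $Q$ is a projection onto it. Since $\|\theta(f)\|_\infty\le2\|f\|_\infty$ and $|b(f)|\le(2m+1)\|f\|_\infty$, we have $\Lambda(Q)\le4m+3$.

Throughout, we write

$$\xi_m=\frac{3\log\log m}{\log m}.$$

**Theorem 1.** *For every sufficiently large integer $m$ there are $c>0$ and $d_0$ such that, for every $d\ge d_0$, some model of the form (2) satisfies*

$$\lambda(\mathcal F)\le5m\qquad\text{and}\qquad\Lambda_\mu\ge c\,d^{1/2-\xi_m}\quad\text{for every design }\mu.$$

The proof is in Appendix B, and the idea is as follows. The projection $Q$ estimates $\theta_v$ from the difference between two points and ignores their common level. A design cannot discount the common level without also discounting the difference. The normal equations therefore imply that $M$ and $M^\top$ barely stretch two vectors built from the least-squares prediction weights. But if $M$ is an expander, it stretches nearly sparse vectors considerably in $\ell_p$, for $p<2$. So the prediction weights are spread over a constant fraction of the domain, which makes their $\ell_1$ norm large.

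The exponent in Theorem 1 approaches $1/2$ only as the projection constant grows. This is unavoidable.

**Theorem 2.** *Let $\mathcal F$ be any $d$-dimensional feature space, and let $\lambda=\lambda(\mathcal F)$. There is a design $\mu$ with*

$$\Lambda_\mu\le18\,\lambda\,d^{\frac12-\frac1{20\lambda}}\qquad\text{and}\qquad\max_x\boldsymbol\varphi(x)^\top V_\mu^{-1}\boldsymbol\varphi(x)\le4d.$$

The second inequality says that the prediction variance is within a factor $4$ of the G-optimal one. To combine the two theorems, let $W(d,\lambda)$ be the supremum of $\Lambda^\star(\mathcal F)$ over all $d$-dimensional spaces with $\lambda(\mathcal F)\le\lambda$.

**Corollary 3.** *For every sufficiently large $\lambda$,*

$$\frac12-\frac{4\log\log\lambda}{\log\lambda}\le\liminf_{d\to\infty}\frac{\log W(d,\lambda)}{\log d}\le\limsup_{d\to\infty}\frac{\log W(d,\lambda)}{\log d}\le\frac12-\frac1{20\lambda}.$$

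*Moreover, the supremum of $\Lambda^\star(\mathcal F)/\lambda(\mathcal F)$ over $d$-dimensional spaces is $d^{1/2-o(1)}$.*

### 3.1 Other norms

The same separation holds in every $\ell_q$ with $q\ne2$. Recall that the unweighted orthogonal projection onto any subspace of $\ell_q(\mathcal X)$ has norm at most $|\mathcal X|^{|1/2-1/q|}$.

**Corollary 4.** *Fix $q\in[1,\infty]\setminus\{2\}$ and $\epsilon>0$. There is $C$ such that, whenever $|\mathcal X|$ is even and large, some subspace $E$ of $\ell_q(\mathcal X)$ has the following properties.*

1. *Some projection onto $E$ has norm at most $C$.*
2. *For all weights $w>0$, the projection onto $E$ that is orthogonal for $\sum_xw(x)f(x)g(x)$ has norm at least $|\mathcal X|^{|1/2-1/q|-\epsilon}$ on $\ell_q(\mathcal X)$.*

In the language of Banach spaces, a well-complemented subspace need not become orthogonally well complemented under any change of density.

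## 4 Regularized estimators

To reduce amplification, Maran and Szepesvári [2026] add $r$ auxiliary features, orthonormalize the extended system in $L^2(\mu)$, and penalize only the new coordinates. The resulting operator is

$$\Pi^{\rm Ridge}_{\boldsymbol\alpha,\mu}f=\Pi_\mu f+\sum_{i=d+1}^{d+r}\alpha_i\,\overline\varphi_i\,\langle\overline\varphi_i,f\rangle_\mu .$$

It differs from $\Pi_\mu$ by an operator of rank at most $r$. Our lower bound survives every such correction.

**Theorem 5.** *The model and the constant $c$ in Theorem 1 can be chosen so that, for every design $\mu$ and every linear operator $B$ on $\mathbb R^{\mathcal X}$ of rank at most $r$, where $0\le r\le cd$,*

$$\Lambda(\Pi_\mu+B)\ge c\left(\frac d{r+1}\right)^{1/2-\xi_m}.$$

Thus bounded amplification requires $\Omega(d)$ auxiliary features, even if the design, the new features and the attenuation parameters are optimized jointly. This order is tight, because $d-2$ auxiliary features complete $\mathcal F$ to $\mathbb R^{\mathcal X}$. The projection $Q$ needs none.

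One may instead penalize the original coordinates. A quadratic penalty with matrix $R\succeq0$ multiplies the least-squares coefficients by $(V_\mu+R)^{-1}V_\mu$. It is therefore covered by the next statement, which extends the scalar ridge bound of Maran and Szepesvári.

**Proposition 6.** *Let $\mathcal F$ be any feature space, $\mu$ a design, $T:\mathcal F\to\mathcal F$ a linear map, and $\varepsilon\in(0,1]$. There is $f$ with $\|f\|_\infty\le1$ and $\mathcal E_\infty(f)\le\varepsilon$ such that*

$$\|f-T\Pi_\mu f\|_\infty\ge\min\{1/2,\ \varepsilon(\Lambda_\mu/2-1)\}.$$

## 5 Case study: tile coding

A tile coding consists of several partitions of the domain, called tilings, with one indicator feature for each cell [Sutton and Barto, 2018]. One tiling has Lebesgue constant $1$. An earlier version of the paper of Maran and Szepesvári speculated that tile codings share the good behavior of other localized bases.

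The model (2) is a tile coding with at most $3m^2$ tilings. Indeed, the support of each indicator meets at most $m(2m+1)$ other supports. Greedy coloring splits the supports into at most $3m^2$ families of disjoint sets. Adding to each family the complement of its union gives a partition, and the indicators of all the cells span $\mathcal F$.

Suppose that we observe $y_t=f(x_t)+\eta_t$ at fixed points $x_1,\dots,x_n$, with independent, centered, $\sigma$-sub-Gaussian noise.

**Proposition 7.** *The following hold for the tile coding of Theorem 1.*

1. *Let $\hat f$ be a weighted least-squares fit, with any $n$, any points, any nonnegative weights and any quadratic penalty $R\succeq0$ for which the minimizer is unique. For every $\varepsilon\in(0,1]$ there is $f$ with $\|f\|_\infty\le1$, $\mathcal E_\infty(f)\le\varepsilon$ and*
$$\mathbb E\|\hat f-f\|_\infty\ge\min\big\{\tfrac12,\ \varepsilon\big(\tfrac c2\,d^{1/2-\xi_m}-1\big)\big\}.$$
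2. *Let $n$ be a multiple of $2N$. Sample all points equally often, and let $\hat f$ be $Q$ applied to the sample means. For every $f$, with probability at least $1-\delta$,*
$$\|\hat f-f\|_\infty\le(5m+1)\,\mathcal E_\infty(f)+10m\sigma\sqrt{\frac{d\log(4d/\delta)}n}.$$

These tilings are irregular, as hashed tilings are, and each may have one large cell. The result does not concern regular grids in a fixed dimension.

## 6 Related works

**Bounds that hold for every design.** The lower bounds of Du et al. [2020] and Lattimore et al. [2020] use features that are hard for every estimator with polynomially many samples. They do not separate least squares from other methods. Krieg et al. [2024] obtain projections of norm $\mathcal O(\sqrt d)$ from $\mathcal O(d)$ points for every feature space. In symmetric settings, averaging shows that the orthogonal projection is minimal [Rudin, 1962]; see Themistoclakis and Van Barel [2018] for discrete least squares on the sphere.

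**Bounds for a given design.** Huang [2003] bounds the Lebesgue constant of spline regression. Denisov [2018] and Maran and Szepesvári [2026] show that a bounded change of density can destroy good uniform behavior. In their examples a good design is present from the start. Tessera [2011] shows that a matrix with bounded row and column sums can be invertible on $\ell_2$ while its inverse has no such bounds. That phenomenon is the closest precedent for Theorem 1, but it concerns one fixed inner product.

**Techniques.** The $\ell_p$ restricted isometry property of expanders, Lemma 2 below, comes from Berinde et al. [2008], Allen-Zhu et al. [2015] and Guruswami et al. [2022]. Lemma 4 uses the split into compressible and incompressible vectors, as in Rudelson and Vershynin [2008]. Theorem 2 combines three known tools: a change of density in the tradition of Lewis [1978], Johnson and Jones [1978] and Weis [1982]; the identity of Kerzman and Stein [1978]; and polynomial approximation of an inverse, as in Demko et al. [1984]. An argument of Nazarov, reported by Denisov [2018], gains a power in a similar way for orthogonal polynomials.

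## 7 Conclusion

Optimal design cannot make least squares competitive with the best linear estimator in the uniform norm. The loss can be $d^{1/2-o(1)}$, and a loss of $d^{1/2-\epsilon}$ already occurs for binary features of bounded sparsity. Removing it by weighted ridge regression takes $\Omega(d)$ auxiliary features.

Our constants are large, so the separation is an asymptotic statement. The rate at which the exponent in Corollary 3 tends to $1/2$ remains open. Finally, the bad target depends on the design. We do not treat weights that depend on the responses, or averages of fits over several designs.

## A General-interest results

In Appendices A and B, $m$ exceeds an absolute constant and $N$ is large in terms of $m$. We set

$$\beta=10^{-3},\quad\tau=\frac1{\log^2m},\quad\gamma=\frac{\tau^2}{32},\quad k=\Big\lfloor\frac{\beta N}m\Big\rfloor,\quad K=\Big\lfloor\frac N{2e^3m^4}\Big\rfloor,\quad\ell=\frac1{64N}.$$

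For a matrix $A$ and a set $S$ of columns, $\Gamma_A(S)$ is the set of rows with a nonzero entry in some column of $S$. For a $0/1$ matrix, $\deg_A(u,T)$ is the number of ones of column $u$ in the rows $T$. We write $\|z\|_{p,T}$ for the $\ell_p$ norm of $z$ restricted to $T$. A nonnegative matrix whose row and column sums equal $m$ has norm at most $m$ on every $\ell_p$.

**Lemma 1.** *There is an $N\times N$ matrix $M$ of zeros and ones, with zero diagonal and $m$ ones in each row and column, such that the following hold for both $A=M$ and $A=M^\top$.*

- **(P1)** *If $|S|\le K$, then $|\Gamma_A(S)|\ge(m-2)|S|$.*
- **(P2)** *If $|S|\le k$, then $|\Gamma_A(S)|\ge\frac{31}{32}m|S|$.*
- **(P3)** *If $|S|\ge4N/(\tau m)$, then $|\Gamma_A(S)|>(1-\tau/2)N$.*
- **(P4)** *Suppose that $\|z\|_1\le1$, that $z$ has at most $\tau N$ nonzero entries, and that at least $k$ entries have modulus at least $\ell$. Then for every $b\in\mathbb R$, at least $\beta N/8$ indices $v$ satisfy $|(Mz)_v+b|\ge\ell/4$.*

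*Proof.* Let $\pi_1,\dots,\pi_m$ be independent uniform permutations of $[N]$, and set $(Mz)_v=\sum_jz_{\pi_j(v)}$. The probability that $v,\pi_1(v),\dots,\pi_m(v)$ are distinct for every $v$ tends to $e^{-m(m+1)/2}>0$ as $N\to\infty$ [Erdős and Kaplansky, 1946]. On this event $M$ has the required form. It therefore suffices to show that each property holds with probability tending to $1$. Note that $M$ and $M^\top$ have the same law.

*(P1) and (P2).* Fix $S$ of size $s\le N/2$, and reveal the $ms$ values $\pi_j^{-1}(u)$, $u\in S$, one at a time. Each repeats an earlier value with conditional probability at most $2ms/N$. Hence, for every integer $r\ge1$,

$$\mathbb P\big(|\Gamma_M(S)|\le ms-r\big)\le\binom{ms}r\Big(\frac{2ms}N\Big)^r\le\Big(\frac{2em^2s^2}{rN}\Big)^r.\tag{4}$$

There are at most $(eN/s)^s$ sets of size $s$. Taking $r=2s$ bounds the failure probability of (P1) by $\sum_{1\le s\le K}(e^3m^4s/N)^s$.

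For (P2), take $r=\lceil ms/32\rceil$ and put $x_s=64ems/N$. For $s\le k$ we have $x_s\le1/e$, and (4) is at most $x_s^{ms/32}$. The failure probability is thus at most $\sum_{1\le s\le k}(64e^2m\,x_s^{m/32-1})^s$.

In both sums the $s$-th term is at most $2^{-s}$, and it tends to $0$ for fixed $s$. So both sums tend to $0$.

*(P3).* Fix $S$ and $T$ with $|S|\ge4N/(\tau m)$ and $|T|\ge\tau N/2$. The probability that $\Gamma_M(S)$ misses $T$ is at most $(1-|T|/N)^{m|S|}\le e^{-2N}$. There are at most $4^N$ such pairs.

*(P4).* Since $\|Mz\|_1\le m$, at least half of the entries of $Mz$ have modulus at most $2m/N$. This settles the case $|b|>4m/N$.

Otherwise, round $b$ and the entries of $z$ toward zero, to multiples of $\ell/(8m)=1/(512mN)$. Rounding preserves the hypotheses on $z$ and changes each $(Mz)_v+b$ by at most $\ell/4$. It is therefore enough to treat rounded pairs, with threshold $\ell/2$. With $s=\lfloor\tau N\rfloor$, the number of rounded pairs is at most

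$$(4096m^2+1)\binom Ns2^s\binom{512mN+s}s=e^{\mathcal O(\tau\log(m/\tau))N}\le e^{\beta N/200}.$$

The last step holds because $\tau\log(m/\tau)\to0$ as $m\to\infty$.

Fix a rounded pair and a set $S$ of $k$ indices with $|z_u|\ge\ell$. Give each $u\in S$ its own partner $u'$ outside the support of $z$. For each $j\in[m]$ and $u\in S$, toss a fair coin, and on heads exchange the values $u$ and $u'$ in $\pi_j$. The resulting matrix $M'$ has the same law as $M$.

By (4), $|\Gamma_M(S)|\ge\beta N/2$ except with probability at most $e^{-mk/32}\le e^{-\beta N/33}$. Condition on permutations for which this holds. Let $Y$ count the $v\in\Gamma_M(S)$ with $|(M'z)_v+b|\ge\ell/2$.

If $\pi_j(v)=u\in S$, flipping the coin $(j,u)$ changes $(M'z)_v$ by $|z_u|\ge\ell$. So each $v\in\Gamma_M(S)$ is counted with probability at least $1/2$, and $\mathbb EY\ge\beta N/4$. There are at most $\beta N$ coins, and each affects two rows. McDiarmid's inequality gives

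$$\mathbb P(Y<\beta N/8)\le\exp\Big(-\frac{2(\beta N/8)^2}{4\beta N}\Big)=e^{-\beta N/128}.$$

A union bound over the rounded pairs finishes the proof. ∎

From now on, $M$ is the matrix of Lemma 1.

**Lemma 2.** *Let $A\in\{M,M^\top\}$, let $1\le p<\infty$, and let $0\le r\le t$ with $r$ an integer. Suppose that $|\Gamma_A(S')|\ge(m-r)|S'|$ for all $S'\subseteq S$, and that $\deg_A(u,T)\ge t$ for all $u\in S$. Then every $z$ supported on $S$ satisfies*

$$\|Az\|_{p,T}\ge\big((t-r)^{1/p}-r^{1/p}m^{1-1/p}\big)\|z\|_p.$$

*Proof.* By Hall's theorem, we can select $m-r$ ones in each column of $S$ so that all selected ones lie in different rows. On the columns of $S$, write $A=A_1+A_2$, where $A_1$ holds the selected ones.

Each column of $A_1$ has at least $t-r$ ones in $T$, so $\|A_1z\|_{p,T}^p\ge(t-r)\|z\|_p^p$. The matrix $A_2$ has $r$ ones per column and at most $m$ per row. Hölder's inequality gives $\|A_2z\|_p^p\le m^{p-1}r\|z\|_p^p$. Now apply the triangle inequality. ∎

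The design will split $[N]$ into a heavy part and a light part, in a way that we do not control. The next lemma prunes any such split so that Lemma 2 applies.

**Lemma 3.** *Let $L\subseteq[N]$ have size $\lfloor\tau N\rfloor$, and let $H=[N]\setminus L$. There are $H'\subseteq H$, $L'\subseteq L$ and $U_1,U_2\subseteq[N]$ such that:*

1. *$|H'|\ge(1-2\tau)N$ and $|L'|\ge\tau N/2$;*
2. *$H'\cup L'\subseteq U_1\cap U_2$;*
3. *$\deg_M(u,H')\ge m/8$ for $u\in U_1$, and $\deg_M(u,H')=0$ for $u\notin U_1$;*
4. *$\deg_{M^\top}(u,L')\ge\gamma m$ for $u\in U_2$, and $\deg_{M^\top}(u,L')=0$ for $u\notin U_2$.*

*Proof.* Start from $H'=H$, $L'=L$ and $U_1=U_2=[N]$. Repeat the following steps for as long as one applies.

- If $u\in U_1$ has $\deg_M(u,H')<m/8$, remove $\Gamma_M(\{u\})$ from $H'$, and remove $u$ from $U_1$, $H'$ and $L'$.
- If $u\in U_2$ has $\deg_{M^\top}(u,L')<\gamma m$, remove $\Gamma_{M^\top}(\{u\})$ from $L'$, and remove $u$ from $U_2$, $H'$ and $L'$.

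At the end, claims 2–4 hold. After $n_1$ steps of the first kind and $n_2$ of the second,

$$|H\setminus H'|\le n_1m/8+n_1+n_2,\qquad|L\setminus L'|\le\gamma mn_2+n_1+n_2.$$

Put $k_1=\lceil4\tau N/m\rceil\le k$ and $k_2=\lceil4N/(\tau m)\rceil$. Our parameters satisfy

$$k_1+k_2\le\tau N/8,\qquad k_1m/8\le3\tau N/4,\qquad\gamma mk_2\le\tau N/4.$$

So claim 1 holds as long as $n_1\le k_1$ and $n_2\le k_2$.

Suppose that one of these two limits is reached, and consider the first time this happens. If $n_1=k_1$, then $\Gamma_M([N]\setminus U_1)$ misses $H'$ and has at most $2\tau N$ elements. This contradicts (P2). If $n_2=k_2$, then $\Gamma_{M^\top}([N]\setminus U_2)$ misses $L'$, which has at least $\tau N/2$ elements. This contradicts (P3). Hence neither limit is reached. ∎

**Lemma 4.** *In the setting of Lemma 3, every $z$ supported on $L\cap U_1$ and every $b\in\mathbb R$ satisfy*

$$\|Mz+b\mathbf 1\|_{1,H'}\ge\frac\beta{4096}\|z\|_1.$$

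*Proof.* Assume $\|z\|_1=1$. Write $z=z'+z''$, where $z'$ keeps the $k$ entries of largest modulus.

If $\|z''\|_1>1/64$, then $z''$ has an entry of modulus at least $\ell$, so (P4) applies to $z$. At least $\beta N/8-2\tau N\ge\beta N/16$ of the indices it provides lie in $H'$. Each contributes at least $1/(256N)$, which proves the claim.

Now let $\|z''\|_1\le1/64$. The vector $Mz'$ has at most $\beta N\le|H'|/2$ nonzero entries. So $0$ is a median of its entries on $H'$, and adding $b\mathbf 1$ cannot decrease its $\ell_1$ norm there. By (P2), Lemma 2 applies with $p=1$, $r=\lceil m/32\rceil$ and $t=m/8$. It gives

$$\|Mz+b\mathbf 1\|_{1,H'}\ge\|Mz'\|_{1,H'}-m\|z''\|_1\ge\frac{63}{64}\Big(\frac m8-2\Big\lceil\frac m{32}\Big\rceil\Big)-\frac m{64}\ge1.\qquad∎$$

## B Proofs of the lower bounds

Define $p\in(1,2)$ by $1/p=1/2+\xi_m$, so that $1-1/p=1/2-\xi_m$. Set

$$\kappa=(\gamma m-2)^{1/p}-2^{1/p}m^{1-1/p}.$$

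We have $m^{1-1/p}=\sqrt m/\log^3m$, whereas $(\gamma m-2)^{1/p}\ge\frac\gamma2m^{1/p}=\sqrt m/(64\log m)$. Hence, for large $m$,

$$2\,(1+m^{1-1/p})\le\kappa-2\qquad\text{and}\qquad\kappa\le m.\tag{5}$$

### B.1 The prediction weights are spread out

**Lemma 5.** *There is $c_1=c_1(m)>0$ with the following property. For every design $\mu$ of full support, there is $S_0\subseteq[N]$ with $|S_0|\ge\tau N/(2m^2)$ such that every $a\in\mathbb R^N$ supported on $S_0$ satisfies*

$$\max_{\|f\|_\infty\le1}a^\top\theta(\Pi_\mu f)\ge c_1N^{1-1/p}\|a\|_p.$$

*Proof.* **Step 1: heavy and light pairs.** Let $L$ consist of $\lfloor\tau N\rfloor$ indices $v$ with the smallest values of $\min\{\mu(v,0),\mu(v,1)\}$, and let $H=[N]\setminus L$. Multiplying $\mu$ by a constant does not change $\Pi_\mu$. Choose a multiple $w$ of $\mu$ such that, writing $w_i(v)=w(v,i)$,

$$\min\{w_0,w_1\}\le1\ \text{ on }L,\qquad\min\{w_0,w_1\}\ge1\ \text{ on }H.$$

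Take $H',L',U_1,U_2$ from Lemma 3. Each column of $M$ shares a row with at most $m(m-1)$ other columns. So we can greedily pick $S_0\subseteq L'$, of size at least $|L'|/m^2$, whose columns have disjoint supports. Fix $a$ supported on $S_0$ with $\|a\|_p=1$.

**Step 2: the normal equations.** The feature vectors are $\boldsymbol\varphi(v,i)=(ie_v+M^\top e_v,\,1)$. Let $(g,b)=V_w^{-1}(a,0)$ and $\omega(x)=w(x)f_{g,b}(x)$. Then

$$a^\top\theta(\Pi_\mu f)=\sum_x\omega(x)f(x),$$

so we must bound $\|\omega\|_1$ from below.

Define the following vectors in $\mathbb R^N$, with products taken coordinatewise:

$$y=Mg+b\mathbf 1,\qquad\omega_0=w_0y,\qquad\omega_1=w_1(g+y),\qquad h=\omega_0+\omega_1.$$

The first $N$ coordinates of the equation $V_w(g,b)=(a,0)$ read

$$\omega_1+M^\top h=a.\tag{6}$$

Solving the definitions for $y$ and $\omega_1$ gives

$$y=\frac{h-w_1g}{w_0+w_1},\qquad\omega_1=\frac{w_1h+w_0w_1g}{w_0+w_1}.$$

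Since $w_0w_1/(w_0+w_1)\le\min\{w_0,w_1\}$, we obtain two inequalities in which the weights no longer appear:

$$|y_v|\le|g_v|+|h_v|\quad(v\in H),\qquad|\omega_1(v)|\le|g_v|+|h_v|\quad(v\in L).\tag{7}$$

Let $\tilde g=g\mathbf 1_{U_1}$ and $\tilde h=h\mathbf 1_{U_2}$. By Lemma 3, these agree with $g$ and $h$ on $H'\cup L'$. The same lemma gives

$$y=M\tilde g+b\mathbf 1\ \text{ on }H',\qquad M^\top h=M^\top\tilde h\ \text{ on }L'.\tag{8}$$

**Step 3: bounds in $\ell_1$.** Clearly $\|\tilde h\|_1\le\|\omega\|_1$. On $H$ both weights are at least $1$, so $|y|\le|\omega_0|$ and $|g|\le|\omega_0|+|\omega_1|$ there. Thus $\|y\|_{1,H}$ and $\|g\|_{1,H}$ are at most $\|\omega\|_1$.

For $z=g\mathbf 1_{L\cap U_1}$, equation (8) now gives $\|Mz+b\mathbf 1\|_{1,H'}\le(m+1)\|\omega\|_1$. Lemma 4 bounds $\|z\|_1$, and we get $\|\tilde g\|_1=\mathcal O(m)\|\omega\|_1$. Using (8) once more, $|b|\,|H'|\le\|y\|_{1,H'}+m\|\tilde g\|_1$. Altogether, for an absolute constant $C$,

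$$\max\{\|\tilde g\|_1,\ \|\tilde h\|_1,\ N|b|\}\le Cm^2\|\omega\|_1.\tag{9}$$

**Step 4: expansion in $\ell_p$.** Put $\zeta=Cm^2\|\omega\|_1K^{-(1-1/p)}$. Deleting the $K$ entries of largest modulus from a vector $z$ leaves entries of modulus at most $\|z\|_1/K$. The remainder thus has $\ell_p$ norm at most $K^{-(1-1/p)}\|z\|_1$. By (9), the remainders of $\tilde g$ and $\tilde h$ have $\ell_p$ norm at most $\zeta$, and so does $b\mathbf 1$.

By (P1) and Lemma 3, Lemma 2 applies to the $K$ largest entries of $\tilde g$ and of $\tilde h$, with $r=2$ and $t=\gamma m$. Using $\kappa\le m$, we get

$$\|M\tilde g\|_{p,H'}\ge\kappa\|\tilde g\|_p-2m\zeta,\qquad\|M^\top\tilde h\|_{p,L'}\ge\kappa\|\tilde h\|_p-2m\zeta.$$

Let $Z=\|\tilde g\|_p+\|\tilde h\|_p$. In the other direction, (6)–(8) give

$$\|M\tilde g\|_{p,H'}\le Z+\zeta,\qquad\|M^\top\tilde h\|_{p,L'}\le1+Z.$$

Adding these inequalities,

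$$(\kappa-2)Z\le1+5m\zeta.\tag{10}$$

**Step 5: conclusion.** The columns of $M$ in $S_0$ have disjoint supports of size $m$. So Hölder's inequality gives $\|M^\top\tilde h\|_{p,S_0}\le m^{1-1/p}\|\tilde h\|_p$. Restrict (6) to $S_0$ and use (7) and (8):

$$1=\|a\|_p\le(1+m^{1-1/p})Z.$$

By (5), the left side of (10) is therefore at least $2$. Hence $\zeta\ge1/(5m)$, which means that $\|\omega\|_1\ge K^{1-1/p}/(5Cm^3)$. Since $K\ge N/(4e^3m^4)$, the lemma follows. ∎

### B.2 Proofs of Theorems 1 and 5

We saw in Section 3 that $\lambda(\mathcal F)\le4m+3\le5m$. The operator $\Pi_\mu$ is continuous on the set of designs, so we may assume that $\mu$ has full support. Take $S_0$ from Lemma 5. If $c$ is small enough and $r\le cd$, then $|S_0|\ge r+1$.

The vectors $\theta(Bf)$ span a space of dimension at most $r$. Choose $a\ne0$ orthogonal to all of them and supported on at most $r+1$ elements of $S_0$. For $\|f\|_\infty\le1$,

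$$a^\top\theta(\Pi_\mu f)=a^\top\theta\big((\Pi_\mu+B)f\big)\le2\|a\|_1\Lambda(\Pi_\mu+B)\le2(r+1)^{1-1/p}\|a\|_p\,\Lambda(\Pi_\mu+B).$$

Lemma 5 now gives

$$\Lambda(\Pi_\mu+B)\ge\frac{c_1}2\Big(\frac N{r+1}\Big)^{1/2-\xi_m}.$$

This proves Theorem 5. Theorem 1 is the case $r=0$. ∎

## C Remaining proofs

### C.1 Proof of Theorem 2

**The design.** Let $Q$ be any projection onto $\mathcal F$ with $\Lambda(Q)=\lambda$, and let $|Q|$ be the matrix of the moduli of its entries. Let $\mu_0$ be the average of the uniform distribution and the design $\nu$ from (1). Viewing measures as row vectors, define

$$\mu\ \propto\ \sum_{j\ge0}(2\lambda)^{-j}\mu_0|Q|^j.$$

The sum has mass at most $2$. So $\mu$ has full support and satisfies $\mu\ge\nu/4$ and $\mu|Q|\le2\lambda\mu$. The first inequality and (1) give $\|g\|_\infty\le2\sqrt d\,\|g\|_{L^2(\mu)}$ on $\mathcal F$, which is the stated variance bound.

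The second inequality says that the adjoint $Q^*$ in $L^2(\mu)$ has $\Lambda(Q^*)\le2\lambda$. Hence $Q^*Q$ has spectral radius at most $2\lambda^2$, and

$$\|Qf\|_\infty\le2\sqrt d\,\|Qf\|_{L^2(\mu)}\le3\lambda\sqrt d\,\|f\|_{L^2(\mu)}.\tag{11}$$

All these bounds extend to complex-valued $f$.

**An expansion of $\Pi_\mu$.** We have $\Pi_\mu Q=Q$ and $\Pi_\mu Q^*=(Q\Pi_\mu)^*=\Pi_\mu$. This gives the Kerzman–Stein identity $\Pi_\mu(I+Q-Q^*)=Q$.

The operator $A=(Q-Q^*)/(3\mathrm i\lambda)$ is self-adjoint and has $\Lambda(A)\le1$. So its spectrum lies in $[-1,1]$, and $\Pi_\mu=Q(I+3\mathrm i\lambda A)^{-1}$.

The Chebyshev polynomials satisfy $1+2\sum_{j\ge1}T_j(t)z^j=(1-z^2)/(1-2tz+z^2)$ for $|z|<1$ and $t\in[-1,1]$. Define $u$ by $\sinh u=1/(3\lambda)$, so that $u\ge1/(4\lambda)$. Taking $z=-\mathrm ie^{-u}$ yields

$$\Pi_\mu=\frac1{3\lambda\cosh u}\Big(Q+2\sum_{j\ge1}(-\mathrm ie^{-u})^j\,QT_j(A)\Big).$$

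**Two bounds on each term.** The three-term recurrence gives $\Lambda(T_j(A))\le3^j$. Also, $T_j(A)$ is a contraction in $L^2(\mu)$, so (11) applies. For every $s\in[0,1]$ we get

$$\Lambda(QT_j(A))\le\lambda\min\{3^j,3\sqrt d\}\le3\lambda\,3^{js}d^{(1-s)/2}.$$

Take $s=1/(10\lambda)$, for which $u-s\log3\ge1/(8\lambda)$. Then

$$\Lambda_\mu\le2d^{(1-s)/2}\sum_{j\ge0}e^{-j/(8\lambda)}\le2(1+8\lambda)\,d^{(1-s)/2}\le18\lambda\,d^{\frac12-\frac1{20\lambda}}.\qquad∎$$

### C.2 Proofs of the corollaries

*Corollary 3.* The upper bound follows from Theorem 2, whose right side increases with $\lambda$. The lower bound is Theorem 1 with $m=\lfloor\lambda/5\rfloor$. The last claim follows from $\Lambda^\star\le\sqrt d$ and Theorem 1, because $\xi_m\to0$. ∎

*Corollary 4.* We may assume $\epsilon<|1/2-1/q|$. Use the model of Theorem 1 with $\xi_m<\epsilon$. From (3), $\|\theta(f)\|_1\le\|f\|_1$ and $N|b(f)|\le(m+1)\|f\|_1$. So $Q$ has norm at most $4m+3$ on $\ell_1$ as well as on $\ell_\infty$, and hence on every $\ell_q$.

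For $q>2$, take $E=\mathcal F$ and use $\|\Pi_w\|_{q\to q}\ge|\mathcal X|^{-1/q}\Lambda(\Pi_w)$.

For $q<2$, let $E$ be the unweighted orthogonal complement of $\mathcal F$. Then $I-Q^\top$ projects onto $E$ with norm at most $4m+4$. The operator $I-\Pi_{1/w}^\top$ projects onto $E$ along $w^{-1}\mathcal F$, so it is the $w$-orthogonal projection onto $E$. Its norm on $\ell_q$ is at least $\|\Pi_{1/w}\|_{q'\to q'}-1$, where $q'>2$ is the conjugate exponent. The previous case applies. ∎

### C.3 Proofs from Sections 4 and 5

*Proposition 6.* If some $g\in\mathcal F$ with $\|g\|_\infty=1$ has $\|g-Tg\|_\infty\ge1/2$, take $f=g$. Otherwise $\|Tg\|_\infty\ge\|g\|_\infty/2$ for all $g\in\mathcal F$. In that case choose $f$ with $\|f\|_\infty=\varepsilon$ and $\|\Pi_\mu f\|_\infty=\varepsilon\Lambda_\mu$. Then $\|f-T\Pi_\mu f\|_\infty\ge\varepsilon\Lambda_\mu/2-\varepsilon$. ∎

*Proposition 7.* For the first claim, Jensen's inequality gives $\mathbb E\|\hat f-f\|_\infty\ge\|\mathbb E\hat f-f\|_\infty$. If the weighted Gram matrix is singular, some $f\in\mathcal F$ of norm $1$ vanishes at all points of positive weight, and for this target $\mathbb E\hat f=0$. Otherwise $\mathbb E\hat f=T\Pi_\mu f$, where $\mu$ is the weighted empirical measure and $T$ is linear. Now apply Proposition 6 and Theorem 1.

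For the second claim, the error of each of the $2N$ sample means is $\sigma\sqrt{2N/n}$-sub-Gaussian. With probability at least $1-\delta$, all these errors are at most $2\sigma\sqrt{N\log(4N/\delta)/n}$ in modulus. The claim follows from $\Lambda(Q)\le5m$ and $\|f-Qf\|_\infty\le(1+\Lambda(Q))\,\mathcal E_\infty(f)$. ∎
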